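\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bvep}{\boldsymbol{\varepsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Effective numbers of tests for marginal false discovery rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
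\maketitle

\begin{abstract}
The marginal false discovery rate of a lasso model is estimated by multiplying a normal tail probability by the number of features, so that a hundred near-copies of one feature count as a hundred chances to make a mistake. Here we ask whether the number of features may be replaced by the effective number of tests. That quantity was designed for familywise error rates, and for univariate testing it gives the wrong expected number of false discoveries. For the lasso, we show that it is valid. The expected \emph{number} of selections from a block of noise features is at most $1+o(1)$ times the \emph{probability} that some member of the block passes a univariate test, with no restriction on the correlations among noise features, within or between blocks. The statement holds as the standardized penalty $t$ grows, provided that the logarithm of the block's effective size is $o(t^2)$, and this condition cannot be weakened. Finally, we obtain a closed-form correction that uses only $p-1$ pairwise correlations, requires no choice of blocks, and has the best possible leading constant.
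\end{abstract}

\section{Introduction}

Some of the features selected by the lasso \citep{Tibshirani1996} have nothing to do with the outcome, and it is useful to know how many. \citet{Breheny2019} proposed a simple answer. With $n$ observations, $p$ features, penalty $\lambda$ and error standard deviation $\sigma$, the expected number of selected noise features is estimated by
\begin{equation}\label{eq:breheny}
2p\,\Phi(-t),\qquad t=\sqrt n\,\lambda/\sigma .
\end{equation}
Dividing by the size of the model gives an estimate of the marginal false discovery rate, or mFDR. The formula is derived for uncorrelated noise features. Breheny argued from the bivariate case that correlation makes it conservative, and found that the effect can be large: in one simulation the estimate was 23\% and the truth 1\%. His remedy was to refit the lasso to permuted data. The same conservatism is reported by \citet{Miller2019} and \citet{Drysdale2019}, who do not quantify it in terms of the design.

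Geneticists face a similar problem with the Bonferroni correction, and deal with it by replacing $p$ with an \emph{effective number of tests} \citep{Cheverud2001,Dudbridge2008,Moskvina2008}. In this paper, I ask whether the same replacement can be made in \eqref{eq:breheny}.

There is a good reason to expect that it cannot. An effective number of tests measures the chance of making at least one error, whereas \eqref{eq:breheny} is an expected count. For univariate tests of $p$ noise features, the expected count is $2p\Phi(-t)$ whatever the correlations may be. It can only be reduced by redefining a discovery to be a cluster of neighboring rejections, as in \citet{Siegmund2011}. On the other hand, the lasso has a reputation for choosing one representative from a group of correlated features. The question is whether this tendency is reliable enough to support an error rate when the groups are themselves correlated and are fitted jointly.

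Existing theory does not settle the matter. The standard bounds on the size of a lasso model grow with the largest eigenvalue of the Gram matrix \citep{Bickel2009}, so they treat correlation as a cost. Precise asymptotic descriptions \citep{Su2017,Celentano2023} concern Gaussian designs with a well-conditioned covariance, which excludes near-duplicate features. The closest result is a recent analogue of the Gaussian correlation inequality for distances to convex sets \citep{Minorants2026}. It is one of our tools, but by itself it controls only a weighted average of the number of selections over all larger values of $\lambda$. We will see that the corresponding statement at a single $\lambda$ is false.

The answer given here is that the replacement is valid, provided that effective numbers are computed within blocks and then added. Section~\ref{Sec:ortho} gives the bound for a single block and determines how large a block may be. Section~\ref{Sec:general} allows chance correlation between signal and noise features, with $p\gg n$. Section~\ref{Sec:tree} eliminates the blocks and arrives at a formula almost as simple as \eqref{eq:breheny}. Proofs are in the Appendix.

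\section{Effective numbers of tests}
\label{Sec:def}

We work with the model $\y=\X\bb+\bvep$, where $\bvep\sim\mathrm N(\mathbf 0,\sigma^2\mathbf I)$ and $\X$ is a fixed $n\times p$ matrix whose columns satisfy $\x_j'\x_j=n$. Write $r_{jk}=\x_j'\x_k/n$. The lasso estimate $\widehat\bb$ minimizes
\[
\frac1{2n}\norm{\y-\X\bb}_2^2+\lambda\norm{\bb}_1 ,
\]
and $\cS=\{j:\widehat\beta_j\ne0\}$ is the selected set. The columns are assumed to be in general position, so that the solution is unique \citep{Tibshirani2013}. As in \citet{Breheny2019}, the features are partitioned into a set $\cN$ of noise features, which have $\beta_j=0$, and a set $\cA$ containing the causal features and those correlated with them. The partition is unknown.

Let $z_j=\x_j'\bvep/(\sigma\sqrt n)$. These are standard normal variables with correlations $r_{jk}$. For a nonempty block of features $\cB$, define
\begin{equation}\label{eq:meff}
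\alpha_\cB(t)=\Pr\Big(\max_{j\in\cB}\abs{z_j}>t\Big),\qquad
m_\cB(t)=\frac{\alpha_\cB(t)}{2\Phi(-t)} .
\end{equation}
Thus $\alpha_\cB$ is the familywise error rate of univariate testing within the block, and $m_\cB$ is the number of tests for which the Bonferroni bound would be exact. We call $m_\cB$ the \emph{effective size} of the block. It lies between $1$ and $\abs\cB$, and it can be computed from $\X$ without fitting any model.

Given blocks $\cB_1,\dots,\cB_K$ that cover all $p$ features, the proposed estimates are
\begin{equation}\label{eq:fd}
\widehat{\mathrm{FD}}=2p_{\rm eff}\,\Phi(-t),\qquad
p_{\rm eff}=\sum_{k=1}^K m_{\cB_k}(t),\qquad
\widehat{\mathrm{mFDR}}=\widehat{\mathrm{FD}}/\abs\cS .
\end{equation}
Blocks of size one give back \eqref{eq:breheny}, and merging disjoint blocks never increases the estimate. The blocks are chosen by the analyst and are not assumed to be even approximately uncorrelated with one another.

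\section{Noise features orthogonal to the signal}
\label{Sec:ortho}

We begin with the case $\X_\cA'\X_\cN=\mathbf 0$, the finite-sample version of the block-diagonal condition used by \citet{Breheny2019}. Nothing is assumed about the correlations within $\cN$. Throughout, $C$ denotes an absolute constant.

\subsection{Theory}

\begin{theorem}\label{Thm:block}
Suppose $\X_\cA'\X_\cN=\mathbf 0$. Let $\cB\subseteq\cN$, let $m\ge m_\cB(t)$, and put $\theta=2\log(4m)/t^2$. If $\theta\le1/3$, then
\begin{equation}\label{eq:block}
\Ex\abs{\cS\cap\cB}\le\{1+C\theta\log(1/\theta)\}\;2m_\cB(t)\,\Phi(-t).
\end{equation}
More explicitly, for any $\theta<1$ and any $w\ge2$ such that $1-w/t^2>\sqrt\theta$, the factor in braces may be replaced by
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\sqrt{1-\theta}+t^{-2}}{(1-w/t^2)\{(1-w/t^2)^2-\theta\}}\cdot
\frac{e^{w}}{e^{w\sqrt{1-\theta}}-1}.
\end{equation}
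\end{theorem}

The bound does not depend on $n$, on $p$, or on the features outside $\cB$, and it depends on the block only through its effective size. Removing features from a block cannot increase $m_\cB$. We may therefore apply the theorem to each $\cB_k\cap\cN$ and add, which justifies \eqref{eq:fd} without any knowledge of $\cN$.

The leading constant is the best possible. If $\cB$ is orthogonal to all other features, then something is selected from it exactly when $\max_{j\in\cB}\abs{z_j}>t$, so that $\Ex\abs{\cS\cap\cB}\ge\alpha_\cB(t)$. To first order, then, the worst case for a block is to be left alone. Other noise features can push it into the model on particular data sets, but they cannot appreciably increase its contribution on average.

The proof compares the lasso with a family of problems in which the total size of the block's coefficients is capped. The distance inequality mentioned above limits how often, in these problems, the block comes \emph{close} to the selection threshold. The Gaussian isoperimetric inequality shows that every crossing of the threshold must be accompanied by many such near misses. When $\theta$ is small, these upper and lower bounds on near misses grow at almost the same exponential rate, and no constant is lost in comparing them.

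\subsection{Large blocks}
\label{Sec:large}

Since merging blocks lowers the estimate, it is tempting to put every feature in one block. Another tempting shortcut is to simulate the lasso on each block separately and add up the counts. Neither is valid in general. Below, a pure noise design is one with $\cA=\emptyset$, and $Z$ is standard normal.

\begin{theorem}\label{Thm:large}
Fix $t>0$.
\begin{enumerate}
\item[(i)] For each $a\in(0,t)$ there is a sequence of pure noise designs with exchangeable correlation for which, taking $\cB$ to be the set of all features,
\[
\alpha_\cB(t)\to2\Phi(-a),\qquad
\Ex\abs\cS\to2\Phi(-a)+(t-a)\,\Ex(\abs Z-a)_+ .
\]
\item[(ii)] For each $L$ there is a pure noise design made up of two blocks such that $\Ex\abs\cS>L\,(\Ex\abs{\cS_1}+\Ex\abs{\cS_2})$, where $\cS_i$ is the set selected when block $i$ is fitted alone at the same $\lambda$.
\end{enumerate}
\end{theorem}

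In part (i), take $a=t\sqrt{1-\theta_0}$ with $\theta_0\in(0,1)$ and let $t\to\infty$. Then $2\log(4m_\cB)/t^2\to\theta_0$. Since $\Ex(\abs Z-a)_+\sim2\Phi(-a)/a$, the ratio $\Ex\abs\cS/\alpha_\cB$ tends to $(1-\theta_0)^{-1/2}$. In the other direction, \eqref{eq:Gamma} with $w=2$ has limit at most $e^2/\{2(1-\theta_0)\}$. For blocks of effective size $\exp\{(\theta_0+o(1))t^2/2\}$, the worst-case ratio of the true count to its estimate is therefore, in the limit, between
\[
\frac1{\sqrt{1-\theta_0}}\qquad\text{and}\qquad\frac4{1-\theta_0}.
\]
In particular, the effective number of tests is asymptotically valid for all blocks of effective size at most $m$ \emph{if and only if} $\log m=o(t^2)$. In the usual regime, where $t^2$ is of order $\log p$, this means $m=p^{o(1)}$.

Holding $a=1.96$ fixed gives a more extreme example. The lasso then returns the empty model about 95\% of the time, and yet its expected number of false discoveries grows without bound as $t$ increases.

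\section{General designs}
\label{Sec:general}

Even when noise features are generated independently of the others, their sample correlations with $\X_\cA$ will not be zero. To measure the departure from orthogonality, write the projection of each noise feature onto the column space of $\X_\cA$ as $\X_\cA c_j$, and let
\[
\gamma=\max_{j\in\cN}\norm{c_j}_1,\qquad \eta=\big[\gamma\{t^2+\log(2p)\}\big]^{1/2}.
\]
The quantity $\gamma$ is the one that appears in the irrepresentable condition.

\begin{theorem}\label{Thm:general}
Let $\cB_1,\dots,\cB_K$ cover $\{1,\dots,p\}$, let $m\ge\max_k m_{\cB_k}(t)$, and put $\theta=2\log(4m)/t^2$. If $\theta\le1/4$ and $\eta\le1/2$, then for every value of $\bb_\cA$,
\[
\Ex\abs{\cS\cap\cN}\le\{1+C\theta\log(1/\theta)+C\eta\}\;2p_{\rm eff}\,\Phi(-t).
\]
\end{theorem}

To see what this requires, suppose that the smallest eigenvalue of $\X_\cA'\X_\cA/n$ is at least $\kappa>0$. Then $\gamma\le\abs\cA\max_{j\in\cN,k\in\cA}\abs{r_{jk}}/\kappa$. If the correlations between $\cA$ and $\cN$ are of the chance order $\sqrt{\log p/n}$, and $t^2=O(\log p)$, then $\eta\to0$ whenever $\abs\cA^2\log^3p=o(n)$. The number of noise features may thus be far larger than $n$, and they may be nearly collinear. No condition is placed on the strength of the signals.

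\section{Spanning tree approach}
\label{Sec:tree}

Much of the appeal of \eqref{eq:breheny} is that it involves no choices and no computation. Estimator \eqref{eq:fd} requires blocks and a multivariate normal probability for each of them. Both can be avoided. Let $\cT$ be any tree whose vertices are the $p$ features, such as the path that joins neighboring markers along the genome, and define
\begin{equation}\label{eq:tree}
p_\cT=1+\sum_{\{j,k\}\in\cT}\omega(r_{jk}),\qquad
\omega(r)=2\Phi\left(t\sqrt{\frac{1-\abs r}{1+\abs r}}\right)-1 .
\end{equation}
Each feature after the first is counted as a fraction of a test, according to its correlation with its neighbor. Trees were used to bound familywise error rates by \citet{Hunter1976} and \citet{Worsley1982}; see also \citet{Efron1997} and \citet{Moskvina2008}. The following theorem shows that they also bound the number of false discoveries made by the lasso.

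\begin{theorem}\label{Thm:tree}
If $t\ge8$ and $\eta\le1/2$, then for every spanning tree $\cT$,
\[
\Ex\abs{\cS\cap\cN}\le\Big\{1+C\,\frac{\log^2t}{t^2}+C\eta\Big\}\;2p_\cT\,\Phi(-t).
\]
Conversely, suppose that a pure noise design consists of mutually orthogonal pairs of features, with any correlations inside the pairs, and that each pair is an edge of $\cT$. Then $\Ex\abs\cS\ge(1-3t^{-2})\,2p_\cT\,\Phi(-t)$.
\end{theorem}

No condition on effective sizes remains, because a tree can always be cut into small pieces at negligible cost. The theorem therefore covers every correlation structure among the noise features, including those of Section~\ref{Sec:large}. The best choice of $\cT$ is a maximum spanning tree for $\abs{r_{jk}}$, which is the same for all $\lambda$. The converse shows that, to first order, no smaller weight than $\omega$ would do.

The correction matters when $1-\abs r$ is of order $t^{-2}$ or less. For $t^2(1-\abs r)$ small, $\omega(r)\approx t\sqrt{(1-\abs r)/\pi}$, so the improvement over \eqref{eq:breheny} can be arbitrarily large.

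As a rough illustration, consider the autoregressive simulation in Section~4 of the arXiv version of \citet{Breheny2019}, with $p=500$, six causal features and correlation $0.8$ between adjacent noise features. An estimated mFDR of 20\% is reported there against a true value of 14\%. For a model with three to seven features, an estimate of 20\% corresponds to $t$ between about $3.0$ and $3.2$. Over this range $\omega(0.8)=2\Phi(t/3)-1$ lies between $0.68$ and $0.72$, so \eqref{eq:tree} turns 20\% into about 14\%. This calculation uses population correlations and lies outside the hypotheses of Theorem~\ref{Thm:tree}, so it is only a check on plausibility.

\section{Discussion}

For univariate tests, correlation lowers the familywise error rate and leaves the expected number of errors unchanged. For the lasso, the local familywise error rates bound the expected number of errors as well, to first order. This gives a precise meaning to the idea that the lasso picks one feature from a correlated group. It also allows the mFDR to be adjusted for correlation without permutation and without first pruning the features.

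The results have limitations. They concern a fixed $\lambda$, normal errors and a known $\sigma$, and they bound the numerator of the mFDR. I have not shown that choosing $\lambda$ from the estimate controls a false discovery rate. The guaranteed factor also approaches one slowly. At the genome-wide threshold $t=5.45$, with blocks of effective size $3$, formula \eqref{eq:Gamma} gives about $2.1$. Some of this is surely slack in the proof, but I have not carried out a simulation study. Finally, Theorem~\ref{Thm:large} shows that the relative error in \eqref{eq:block} must be at least of order $\theta$, and I do not know whether the additional factor $\log(1/\theta)$ is needed.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

Write $\Pb(x)=\Phi(-x)$ and let $\phi$ be the normal density. Put $v_j=\x_j/\sqrt n$, $V=\X/\sqrt n$, $g=\bvep/\sigma$ and $\hat b=\sqrt n\,\widehat\bb/\sigma$. Then $g$ is standard normal, the $v_j$ are unit vectors, and $\hat b$ minimizes $\frac12\norm{\y/\sigma-Vb}^2+t\norm b_1$. For a block $\cB$, let
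\[
\norm u_\cB=\max_{j\in\cB}\abs{v_j'u},\qquad K_\cB(s)=\{u:\norm u_\cB\le s\}.
\]

\subsection*{Preliminaries}

We use three known facts about a standard normal vector $g$ in $\mathbb R^n$.
\begin{enumerate}
\item[(F1)] \emph{Isoperimetry} \citep{Borell1975,Sudakov1978}. Let $F$ be a real $1$-Lipschitz function and $x\ge0$. If $\Pr\{F(g)\ge s\}=\Pb(b)$, then $\Pr\{F(g)\ge s-x\}\ge\Pb(b-x)$. If $\Pr\{F(g)>s\}\le\Pb(b)$, then $\Pr\{F(g)>s+x\}\le\Pb(b+x)$.
\item[(F2)] \emph{Contractions} \citep[Lemma 2.4]{Song2026}. If $T:\mathbb R^n\to\mathbb R^n$ is $1$-Lipschitz and $\Ex T(g)=0$, then $T(g)$ has the law of $(g_1+g_2)/2$ for some possibly dependent standard normal vectors $g_1,g_2$.
\item[(F3)] \emph{Distances} \citep[Corollary 4]{Minorants2026}. If $K_1,K_2$ are nonempty closed convex sets symmetric about the origin, then
\[
\Ex\dist(g,K_1\cap K_2)^2\le\Ex\dist(g,K_1)^2+\Ex\dist(g,K_2)^2 .
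\]
\end{enumerate}
Since (F3) is very recent, a short proof is included at the end for convenience.

We also use some elementary facts about normal tails. On $(0,\infty)$, the ratio $\Pb(x)/\phi(x)$ decreases and $x\Pb(x)/\phi(x)$ increases, and $\Pb(x)\le\phi(x)/x\le(1+x^{-2})\Pb(x)$. For $b,x\ge0$, shifting the variable of integration gives
\begin{equation}\label{eq:shift}
\Pb(b+x)\le e^{-bx}\,\Pb(b),\qquad \Pb(b-x)\ge e^{bx-x^2/2}\,\Pb(b).
\end{equation}
The first lemma comes from the standard formula for the density of a Gaussian maximum \citep[see, e.g.,][]{Chernozhukov2015}.

\begin{lemma}\label{Lem:mono}
The effective size $m_\cB(t)$ is nondecreasing in $t$. Consequently, if $0<s\le t$, $m\ge m_\cB(t)$ and $s^2>2\log(4m)$, then
\begin{equation}\label{eq:alpha}
\alpha_\cB(s)\le\frac ts\,e^{(t^2-s^2)/2}\,\alpha_\cB(t),\qquad
2\alpha_\cB(s)\le\Pb\Big(\sqrt{s^2-2\log(4m)}\Big).
\end{equation}
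\end{lemma}

\begin{proof}
Let $d_1,d_2,\dots$ be the distinct vectors among $\pm v_j$, $j\in\cB$. Splitting according to which one attains the maximum gives $\alpha_\cB(t)=\int_t^\infty H(z)\phi(z)\,dz$, where
\[
H(z)=\sum_i\Pr\{d_l'(I-d_id_i')g\le(1-d_l'd_i)z\text{ for all }l\}.
\]
This function is nondecreasing, and hence so is $2m_\cB(t)=\Ex\{H(Z)\mid Z>t\}$. Thus $\alpha_\cB(s)\le\alpha_\cB(t)\Pb(s)/\Pb(t)$ and $2\alpha_\cB(s)\le4m\Pb(s)$. The two bounds follow from the monotonicity of $x\Pb(x)/\phi(x)$ and of $\Pb(x)/\phi(x)$, respectively.
\end{proof}

Next we express selection probabilities by Stein's identity, applying the degrees-of-freedom argument of \citet{Zou2007} to one coordinate. Under general position, $\hat b$ is a continuous piecewise affine function of $g$ with finitely many pieces. Almost everywhere its support and signs are locally constant, and
$\hat b_\cS=(V_\cS'V_\cS)^{-1}\{V_\cS'\y/\sigma-t\operatorname{sign}(\hat b_\cS)\}$.
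The derivative of $\hat b_j$ in the direction $v_j$ is therefore $1\{j\in\cS\}$, and
\begin{equation}\label{eq:stein}
\Pr(j\in\cS)=\Ex\{(v_j'g)\,\hat b_j\}.
\end{equation}

\subsection*{The main estimate}

\begin{lemma}\label{Lem:key}
Let $P$ be an orthogonal projection and let $\tilde b$ be the minimum-norm minimizer of
\begin{equation}\label{eq:null}
\tfrac12\norm{Pg-PV_\cN b}^2+t\norm b_1 .
\end{equation}
For $\cB\subseteq\cN$ and $m,\theta,w,\Gamma$ as in Theorem~\ref{Thm:block},
\[
\Ex\big(\norm g_\cB\,\norm{\tilde b_\cB}_1\big)\le\Gamma\,\alpha_\cB(t).
\]
If $\theta\le1/3$, then $w$ can be chosen so that $\Gamma\le1+C\theta\log(1/\theta)$.
\end{lemma}

\begin{proof}
Put $a=t\sqrt{1-\theta}=\{t^2-2\log(4m)\}^{1/2}$, $\delta=w/t$ and $s=t-\delta$. The conditions on $w$ say that $\delta\ge2/t$ and $s>\{2\log(4m)\}^{1/2}$. Let $D$ be the set of $u$ in the range of $P$ such that $\abs{v_j'u}\le t$ for all $j\in\cN\setminus\cB$. It is closed, convex and symmetric. For $c\ge0$ define
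\[
\Lambda(c)=\min_{u\in D}\big\{\tfrac12\norm{g-u}^2+c\norm u_\cB\big\}.
\]
Let $u_c$ be the minimizer, $F_c=\norm{u_c}_\cB$, and $E_c$ the event $\{F_c\ge t\}$.

As a function of $g$, $u_c$ is the proximal map of an even convex function, so it is odd and $1$-Lipschitz. Hence $F_c$ is $1$-Lipschitz too. As a function of $c$, $\Lambda$ is concave with supergradient $F_c$. Hence $F_c$ is nonincreasing in $c$, and $\Lambda(c)-\Lambda(0)=\int_0^cF_{c'}\,dc'$.

\emph{Step 1: the coefficients of the block.} Let $\ell=\norm{\tilde b_\cB}_1$ and $r=Pg-PV_\cN\tilde b$, and suppose $\ell>0$. The KKT conditions give $r\in D$, $\norm r_\cB=t$, and $\tilde b_jv_j'r=t\abs{\tilde b_j}$ for all $j$. For any $u\in D$,
\[
(g-r)'(u-r)=\sum_{j\in\cN}\tilde b_j\,v_j'(u-r)\le\ell\,(\norm u_\cB-\norm r_\cB),
\]
since the terms with $j\notin\cB$ are nonpositive. This is the optimality condition that characterizes $u_\ell$. So $u_\ell=r$, and $F_c\ge F_\ell=t$ for all $c\le\ell$. It follows that
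\begin{equation}\label{eq:step1}
\Ex(\norm g_\cB\,\ell)\le\int_0^\infty\Ex(\norm g_\cB\,1_{E_c})\,dc .
\end{equation}

\emph{Step 2: near misses are rare.} Every $u\in D\cap K_\cB(s)$ satisfies $\frac12\norm{g-u}^2\ge\Lambda(c)-cs$ for all $c$. Since $\Lambda(0)=\frac12\dist(g,D)^2$ and $F_c$ is nonincreasing, maximizing over $c$ gives
\[
\tfrac12\dist(g,D\cap K_\cB(s))^2-\tfrac12\dist(g,D)^2\ge\int_0^\infty(F_c-s)_+\,dc .
\]
By (F3), the left side has expectation at most $\frac12\Ex\dist(g,K_\cB(s))^2$. Write $\alpha_\cB(s)=\Pb(b)$, so that $b\ge\{s^2-2\log(4m)\}^{1/2}$ by \eqref{eq:alpha}. By (F1) and \eqref{eq:shift}, $\Pr\{\dist(g,K_\cB(s))>x\}\le e^{-bx}\alpha_\cB(s)$. Integrating against $x\,dx$ and using \eqref{eq:alpha} again,
\begin{equation}\label{eq:step2}
\int_0^\infty\Ex(F_c-s)_+\,dc\le\frac{\alpha_\cB(s)}{b^2}
\le\frac{t\,e^{t\delta-\delta^2/2}}{s\{s^2-2\log(4m)\}}\;\alpha_\cB(t).
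\end{equation}

\emph{Step 3: crossings force near misses.} Fix $c$ with $\Pr(E_c)>0$. Since $u_c$ is odd, (F2) applies to it. If $\norm{(g_1+g_2)/2}_\cB\ge t$, then $\norm{g_1}_\cB\ge t$ or $\norm{g_2}_\cB\ge t$. Hence $\Pr(E_c)\le2\alpha_\cB(t)\le\Pb(a)$, and we may write $\Pr(E_c)=\Pb(a+\Delta)$ with $\Delta\ge0$. By (F1) and \eqref{eq:shift},
\[
\Ex(F_c-s)_+\ge\int_0^\delta\Pr(F_c\ge t-x)\,dx
\ge\Pr(E_c)\,e^{-\delta^2/2}\int_0^\delta e^{ax}(1+\Delta x)\,dx .
\]
The density proportional to $e^{ax}$ on $[0,\delta]$ has mean at least $\delta/2\ge1/t$. Therefore
\begin{equation}\label{eq:step3}
\Ex(F_c-s)_+\ge\Pr(E_c)\,(1+\Delta/t)\,e^{-\delta^2/2}\,\frac{e^{a\delta}-1}{a}.
\end{equation}

\emph{Step 4: the size of the scores.} Since $\alpha_\cB(t)\le\Pb(a)$, (F1) gives $\Pr(\norm g_\cB>t+x)\le\Pb(a+x)$ for $x\ge0$. Thus
\begin{align*}
\Ex(\norm g_\cB\,1_{E_c})&\le(t+\Delta)\Pr(E_c)+\int_\Delta^\infty\Pb(a+x)\,dx\\
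&\le(t+\Delta+1/a)\Pr(E_c)\le(t+1/a)(1+\Delta/t)\Pr(E_c).
\end{align*}
Together with \eqref{eq:step3}, this yields
\[
\Ex(\norm g_\cB\,1_{E_c})\le\frac{(at+1)\,e^{\delta^2/2}}{e^{a\delta}-1}\,\Ex(F_c-s)_+ ,
\]
which also holds when $\Pr(E_c)=0$. Integrating over $c$ and applying \eqref{eq:step1} and \eqref{eq:step2},
\[
\Ex(\norm g_\cB\,\ell)\le
\frac{t(at+1)}{s\{s^2-2\log(4m)\}}\cdot\frac{e^{t\delta}}{e^{a\delta}-1}\;\alpha_\cB(t)
=\Gamma\,\alpha_\cB(t).
\]

Finally, let $\theta\le1/3$ and take $w=2\log(1/\theta)>2$. Since $m\ge1$, we have $t^{-2}\le\theta/(2\log4)$. Hence $w/t^2\le\theta\log(1/\theta)/\log4<0.27$ and $(1-w/t^2)^2-\theta>0.19$. So $w$ is admissible, and the first factor in \eqref{eq:Gamma} is $1+O\{\theta\log(1/\theta)\}$. Since $1-\sqrt{1-\theta}\le\theta$, the second factor is at most $1/(\theta^{2\theta}-\theta^2)$. This denominator is at least $e^{-2/e}-1/9>0$, and also at least $1-2\theta\log(1/\theta)-\theta^2$, which proves the last claim.
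\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{Thm:block}]
Under orthogonality the lasso objective separates over $\cA$ and $\cN$, and $V_\cN'\y/\sigma=V_\cN'g$. So $\hat b_\cN$ is the unique minimizer of \eqref{eq:null} with $P=I$. By \eqref{eq:stein}, $\Ex\abs{\cS\cap\cB}\le\Ex(\norm g_\cB\norm{\hat b_\cB}_1)$, and Lemma~\ref{Lem:key} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:large}]
For a pure noise design, let $R(s)=\Ex\dist(g,K_\cN(s))^2$. Lasso duality gives
\[
\tfrac12\dist(g,K_\cN(s))^2=\max_b\big\{g'Vb-\tfrac12\norm{Vb}^2-s\norm b_1\big\}
=\tfrac12\norm{V\hat b(s)}^2 ,
\]
where $\hat b(s)$ is the solution at threshold $s$. So $R$ is convex and differentiable, with $R'(s)=-2\,\Ex\norm{\hat b(s)}_1$. By \eqref{eq:stein} and the KKT conditions,
\begin{equation}\label{eq:count}
\Ex\abs\cS=\Ex(g'V\hat b)=R(t)+t\,\Ex\norm{\hat b}_1=R(t)-tR'(t)/2 .
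\end{equation}
(Equivalently, $R(t)$ is the average of the expected counts at thresholds $s>t$ with density $2t^2s^{-3}$. This is the average mentioned in the Introduction.)

Take linearly independent unit vectors $d_1,\dots,d_k$, and mark quantities for this base design with a circle. Fix $a\in(0,t)$ and put $c=t-a$. Replace each $d_i$ by a block of $M$ features
\[
\sqrt\rho\,d_i+\sqrt{1-\rho}\,e_{il},\quad l=1,\dots,M,\qquad\text{where } 2(1-\rho)\log M=c^2 ,
\]
and the $e_{il}$ are orthonormal and orthogonal to all the $d_i$. Let $M\to\infty$, so that $\rho\to1$. With $\xi_{il}=\sqrt{1-\rho}\,e_{il}'g$, both $\max_l\xi_{il}$ and $-\min_l\xi_{il}$ tend to $c$ in probability. Hence each block has $\alpha_\cB(t)\to\Pr(\abs Z+c>t)=2\Pb(a)$.

Let $g_0$ be the projection of $g$ onto the span of the $d_i$. Minimizing first over the coordinates along the $e_{il}$,
\[
\dist(g,K_\cN(s))^2=\min_{u\in\operatorname{span}(d_i)}
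\Big\{\norm{g_0-u}^2+\frac1{1-\rho}\sum_{i,l}\big(\abs{\sqrt\rho\,d_i'u+\xi_{il}}-s\big)_+^2\Big\}.
\]
Fix $s>c$ and a small $\epsilon>0$. With probability tending to one, the second term vanishes whenever $\max_i\sqrt\rho\,\abs{d_i'u}\le s-c-\epsilon$, and is at least $\epsilon^2/\{4(1-\rho)\}\to\infty$ whenever $\max_i\sqrt\rho\,\abs{d_i'u}\ge s-c+\epsilon$. So $\dist(g,K_\cN(s))$ converges in probability to $\dist(g_0,K^\circ(s-c))$. These are $1$-Lipschitz functions of $g$ with bounded medians, so their squares are uniformly integrable by (F1). Thus $R(s)\to R^\circ(s-c)$, and by convexity the derivatives converge as well. Now \eqref{eq:count} gives
\begin{equation}\label{eq:limit}
\Ex\abs\cS\to\Ex\abs{\cS^\circ}+(t-a)\,\Ex\norm{\hat b^\circ}_1 ,
\end{equation}
where the base lasso is fitted at threshold $a$.

For $k=1$, $\abs{\hat b^\circ}$ has the law of $(\abs Z-a)_+$, which proves (i). For (ii), take $k=2$ and $d_1'd_2=r$. By (i), each block alone has limiting count at most $1+t$. As $a\to0$, $\hat b^\circ$ tends to the least squares estimate, whose coordinates have variance $1/(1-r^2)$. By Fatou's lemma, the right side of \eqref{eq:limit} has lower limit at least $2t\sqrt{2/\pi}/\sqrt{1-r^2}$. It remains to choose $r$ close to one, then $a$ small, and then $M$ large.
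\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:general}]
If $\gamma=0$, add up the bounds of Theorem~\ref{Thm:block}. Otherwise let $s=t-\gamma t-\sqrt\gamma$. The hypotheses give $t^2\ge8\log4>11$ and $t-s\le(\eta+\eta^2)/t\le3/(4t)$, so that $s^2\ge3t^2/4$. Let $P$ project onto the orthogonal complement of the column space of $V_\cA$, and put $W=PV_\cN$. Let $\tilde b$ be the minimum-norm minimizer of \eqref{eq:null} with $s$ in place of $t$. It maximizes $Q(b)-s\norm b_1$, where $Q(b)=g'Wb-\frac12\norm{Wb}^2$.

The full residual $r=\y/\sigma-V\hat b$ satisfies $Pr=Pg-W\hat b_\cN$ and $\norm{V_\cA'r}_\infty\le t$. Since $v_j=Pv_j+V_\cA c_j$ for $j\in\cN$,
\[
V_\cN'r=W'(g-W\hat b_\cN)+h,\qquad\norm h_\infty\le\gamma t .
\]
With $h$ held fixed, the KKT conditions therefore say that $\hat b_\cN$ maximizes $Q(b)+h'b-t\norm b_1$. They also give
\[
g'W\hat b_\cN=\norm{W\hat b_\cN}^2+t\norm{\hat b_\cN}_1-h'\hat b_\cN,\qquad
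g'W\tilde b=\norm{W\tilde b}^2+s\norm{\tilde b}_1 .
\]
So the two maximum values are $\frac12\norm{W\hat b_\cN}^2$ and $\frac12\norm{W\tilde b}^2$. Since $h'b-t\norm b_1\le-s\norm b_1$ for all $b$, we get $\norm{W\hat b_\cN}\le\norm{W\tilde b}$. Next, evaluate each objective at both maximizers and add the two resulting inequalities. The terms in $Q$ cancel, leaving
\[
(t-s-\gamma t)\norm{\hat b_\cN}_1\le(t-s+\gamma t)\norm{\tilde b}_1 ,
\]
and so $\norm{\hat b_\cN}_1\le(1+2t\sqrt\gamma)\norm{\tilde b}_1\le(1+2\eta)\norm{\tilde b}_1$. Combining these facts,
\begin{align*}
g'V_\cN\hat b_\cN&=g'W\hat b_\cN+\sum_{j\in\cN}\hat b_j\,c_j'V_\cA'g\\
&\le\norm{W\tilde b}^2+(1+2\eta)\big\{(1+\gamma)t+\gamma\norm{V_\cA'g}_\infty\big\}\norm{\tilde b}_1 .
\end{align*}
The vector $\tilde b$ is a function of $Pg$, and so is independent of $(I-P)g$ and of $V_\cA'g$. Also $\gamma\,\Ex\norm{V_\cA'g}_\infty\le\gamma\sqrt{2\log(2p)}\le\eta^2t$. By \eqref{eq:stein},
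\[
\Ex\abs{\cS\cap\cN}\le(1+C\eta)\,\Ex(g'W\tilde b)=(1+C\eta)\,\Ex(g'V_\cN\tilde b).
\]

Partition $\cN$ into sets $\cB_k'\subseteq\cB_k$, discarding empty ones. By Lemma~\ref{Lem:mono}, $m_{\cB_k'}(s)\le m$. Moreover $2\log(4m)/s^2$ lies between $\theta$ and $4\theta/3\le1/3$. Lemma~\ref{Lem:key} at threshold $s$ now gives
\[
\Ex(g'V_\cN\tilde b)\le\sum_k\Ex\big(\norm g_{\cB_k'}\norm{\tilde b_{\cB_k'}}_1\big)
\le\{1+C\theta\log(1/\theta)\}\sum_k\alpha_{\cB_k}(s).
\]
Finally, $\alpha_{\cB_k}(s)\le(1+C\eta)\,\alpha_{\cB_k}(t)$ by \eqref{eq:alpha}, because $t(t-s)\le2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:tree}]
Let $z,z^*$ be standard normal with correlation $r\ge0$, and put $\tau=\{(1-r)/(1+r)\}^{1/2}$. The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. Substituting $\rho=(1-x^2)/(1+x^2)$ gives the classical formula
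\[
\Pr(z>t,\,z^*\le t)=\int_r^1\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho
=\frac1\pi\int_0^\tau\frac{e^{-t^2(1+x^2)/2}}{1+x^2}\,dx .
\]
Since $1-x^2\le1/(1+x^2)\le1$,
\begin{equation}\label{eq:edge}
\frac{\phi(t)}t\{\omega(r)-t^{-2}\}\le\Pr(z>t,\,z^*\le t)\le\frac{\phi(t)}t\,\omega(r).
\end{equation}

Give each edge of $\cT$ the weight $\omega(r_{jk})\in[0,1]$. Consider a rooted subtree with vertex set $\cB$ and total weight $\Omega_\cB$. If some $\abs{z_j}$ in the subtree exceeds $t$, then either the root does, or some vertex does while its parent does not. These events are unaffected by changing the sign of a feature, so \eqref{eq:edge} gives
\begin{equation}\label{eq:hunter}
m_\cB(t)\le1+(1+t^{-2})\,\Omega_\cB .
\end{equation}

Now root $\cT$ and cut it up as follows. While the remaining weight is at least $t^2$, choose a deepest vertex having weight at least $t^2$ below it. Each branch at this vertex, including its top edge, weighs less than $t^2+1$. Collect branches until their weight first reaches $t^2$, declare them together with the vertex to be a block, and delete the branches. What remains at the end is the last block.

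The blocks cover all features and are edge-disjoint subtrees of weight less than $2t^2+1$. With $\Omega=p_\cT-1$, there are at most $1+\Omega/t^2$ of them. By \eqref{eq:hunter}, each has effective size at most $m=3t^2$, and
\[
p_{\rm eff}\le1+\Omega/t^2+(1+t^{-2})\,\Omega\le(1+2t^{-2})\,p_\cT .
\]
For $t\ge8$ we have $\theta=2\log(12t^2)/t^2\le1/4$ and $\theta\log(1/\theta)\le C\log^2t/t^2$. The upper bound now follows from Theorem~\ref{Thm:general}.

For the converse, the lasso separates over the pairs, and each pair $\cB$ contributes at least $\alpha_\cB(t)$. We may take its correlation $r$ to be nonnegative, so that $\Pr(z>t,z^*<-t)\le\Pb(t)^2$. Then \eqref{eq:edge} gives
\[
\alpha_\cB(t)=2\Pb(t)+2\Pr(z>t,\,\abs{z^*}\le t)\ge2\Pb(t)\{1+\omega(r)-3t^{-2}\}.
\]
The other $p/2-1$ edges of $\cT$ have weight at most one each. So $p_\cT$ is at most the sum of $1+\omega(r)$ over the pairs, and the claim follows.
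\end{proof}

\begin{proof}[Proof of (F3)]
For a convex function $f$, write $e[f](y)=\min_u\{f(u)+\frac12\norm{y-u}^2\}$. Take $f_i=\frac L2\dist(\cdot,K_i)^2$. Then $e[f_i]=\frac L{2(1+L)}\dist(\cdot,K_i)^2$, and $e[f_1+f_2]$ increases to $\frac12\dist(\cdot,K_1\cap K_2)^2$ as $L\to\infty$. So it suffices to show that $\Ex\,e[f_1+f_2](g)\le\Ex\,e[f_1](g)+\Ex\,e[f_2](g)$. For $0\le s\le1$ define
\[
G_i(s,y)=\Ex\,e[f_i](y+\sqrt s\,g),\qquad
f_i^s(u)=\max_y\big\{G_i(s,y)-\tfrac12\norm{y-u}^2\big\}.
\]
The function $G_i(s,\cdot)$ is even. For $s>0$ it is smooth, with Hessian between $0$ and $\frac L{1+L}I$, so the maximization is strongly concave. We have $f_i^0=f_i$ and $0\le f_i^s-f_i\le ns/2$, and by evenness $f_i^1(0)=G_i(1,0)$.

By the implicit function theorem, $f_i^s(u)$ is smooth for $s>0$. Its Hessian is $A_i=(I-\nabla^2G_i)^{-1}-I\succeq0$, and
\[
\partial_sf_i^s=\tfrac12\tr\nabla^2G_i=\tfrac12\tr\{A_i(I+A_i)^{-1}\},
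\]
with $G_i$ evaluated at the maximizer. Put $H(s,\cdot)=e[f_1^s+f_2^s]$. Evaluating the $A_i$ at the minimizer that defines $H$,
\[
\partial_sH=\tfrac12\sum_i\tr\{A_i(I+A_i)^{-1}\}
\ge\tfrac12\sum_i\tr\{A_i(I+A_1+A_2)^{-1}\}=\tfrac12\tr\nabla^2H .
\]
Both $\partial_sH$ and $\nabla^2H$ are bounded, so $\Ex H(s,\sqrt{1-s}\,g)$ is nondecreasing in $s$. Comparing $s=0$ with $s=1$ gives $\Ex\,e[f_1+f_2](g)\le H(1,0)\le G_1(1,0)+G_2(1,0)$, as required.
\end{proof}

\end{document}
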